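# How many directions of a Gaussian form of even degree are positive?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of positive eigenvalues of a symmetric matrix is the largest dimension of a subspace on which its quadratic form is positive. We study this index $\mathcal N_+$ for a Gaussian (Kostlan) form of fixed even degree $p\ge4$ in $N$ variables. With $k_*=((p-1)!!\,N)^{2/p}$, we prove that $\mathcal N_+=k_*+O(\log N)$ with probability tending to one. For $p\ge6$ we prove the lower bound $\mathcal N_+\ge k_*+c\log N$, so the logarithm is a true correction. We also find the asymptotics of $\log\mathbb P(\mathcal N_+\ge k)$ in the whole range $k-k_*\gg\log N$, $k\le N$. For $\log N\ll k-k_*\ll k_*$ the tail is exponential, with a rate proportional to $N$. Thus neither the speed $N^2$ nor the nearly quadratic rate function of the matrix index extends to any higher even degree.

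## I. Introduction

The index of a random matrix, its number $\mathcal N_+$ of positive eigenvalues, counts the stable directions at a stationary point of a random landscape. Majumdar, Nadal, Scardicchio and Vivo [1] computed its large deviations for the Gaussian ensembles. For real symmetric $N\times N$ matrices they obtained
$$\mathbb P(\mathcal N_+=cN)\approx e^{-N^2\Phi(c)},\qquad \Phi(\tfrac12+\delta)\simeq\frac{\pi^2\delta^2}{2\log(1/|\delta|)}\quad(\delta\to0),$$
with $\Phi$ explicit. This formula joins the Gaussian fluctuations found by Cavagna, Garrahan and Giardina [2] to the probability of positive definiteness found by Dean and Majumdar [3].

How far does this picture extend? The index can be defined without eigenvalues, and it then applies also to a stationary point whose first nonzero Taylor term has degree $p>2$. Let $G\in(\mathbb R^N)^{\otimes p}$ have independent standard Gaussian entries, and put
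$$f(x)=\langle G,x^{\otimes p}\rangle,\qquad \mathcal N_+=\max\{\dim V:\ f>0\text{ on }V\setminus\{0\}\},$$
where $V$ runs over linear subspaces. For $p=2$ this is the index of [1], and for odd $p$ it is zero. From now on $p=2r\ge4$ is even and fixed, and $N\to\infty$. Define
$$k_*=\big((p-1)!!\,N\big)^{2/p},\qquad \Psi(u)=\frac12\max_{z\ge p-2}\Big[\frac{u^2z}{z+p}-\log(1+z)\Big].\tag{1}$$
The function $\Psi$ increases on $u>0$, and $\Psi(u)\sim u^2/2$ at infinity. Let $E_0$ be its zero, and let $z_0$ be the maximizer at $u=E_0$. For $p=4$ one has $k_*=\sqrt{3N}$, $E_0\simeq1.794$ and $z_0\simeq4.12$.

**Theorem 1.** *For each even $p\ge4$ there is a constant $C$ such that $|\mathcal N_+-k_*|\le C\log N$ with probability tending to one. For each even $p\ge6$ there is also $c>0$ such that, with probability tending to one,*
$$c\log N\le\mathcal N_+-k_*\le C\log N .$$

**Theorem 2.** *Let $p\ge4$ be even, and let $k=k(N)\le N$ be integers with $(k-k_*)/\log N\to\infty$. Then*
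$$-\log\mathbb P(\mathcal N_+\ge k)\sim Nk\,\Psi(u_k),\qquad u_k=E_0\,(k/k_*)^{p/4}.$$

As in [1], one formula covers both moderate and extreme deviations. At its two ends it gives
$$-\log\mathbb P(\mathcal N_+\ge k_*+j)\sim\frac p4\log(1+z_0)\,Nj\qquad(\log N\ll j\ll k_*),$$
$$-\log\mathbb P(\mathcal N_+\ge cN)\sim\frac{E_0^2}{2(p-1)!!}\,(cN)^{p/2+1}\qquad(0<c\le1).$$

On the unit sphere, $f$ is the Hamiltonian of the pure spherical $p$-spin model, and the closest earlier work concerns its maximum. Auffinger, Ben Arous and Černý [4] computed the mean number of critical points and showed that the maximum is asymptotic to $E_0\sqrt N$. Subag [5] computed the second moment of that number. Subag and Zeitouni [6] found the logarithmic correction to the maximum, and Huang and Sellke [7] studied its large deviations. For models with several coupled spin vectors, see [8] when their number is fixed, and [9] when it grows and the Hamiltonian is quadratic. The real eigenvalues of a tensor counted by Breiding [10] are critical values of $f$, a different notion from the index.

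The index is governed by a maximum over subspaces of a minimum over points. We write that minimum as the mean of $f$ on the subspace minus a depth. The best mean and the typical depth are both proportional to $E_0$, which is why $E_0$ is absent from $k_*$. This balance locates the index to leading order only. The theorems require both quantities, and their interaction, to relative accuracy $(\log k)/k$, and most of the work goes into reaching that accuracy.

Section II sets up the problem and proves a two-point estimate that is used for both the mean and the depth. Section III proves the lower bounds, and Section IV the upper bounds. Section V summarizes and lists what remains open.

## II. The mean and the depth of a subspace

### A. Setting and notation

Constants $C,c>0$ depend only on $p$ and on previously fixed constants. All estimates are for large dimension. Norms are Euclidean (Frobenius) unless marked "op". Integrals over spheres, frames and subspaces use the invariant probability measure. We use Slepian's inequality, Gaussian isoperimetry and Lévy's maximal inequality as in [11].

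A *frame* is an $N\times k$ matrix $U$ with $U^TU=I$. Its range is $V$, and $S(V)$ is the unit sphere of $V$. For two frames put $Q=U^TU'$, let $q_1,\dots,q_k$ be the singular values of $Q$, and set
$$s=\frac1k\sum_a q_a^2 .$$
Any two subspaces of dimension $k$ have *principal frames*, for which $Q=\operatorname{diag}(q_a)$.

The *mean* and the *depth* of $V$ are
$$m(V)=\langle G,\tau_V\rangle,\quad \tau_V=\int_{S(V)}x^{\otimes p}\,dx,\qquad d(V)=m(V)-\min_{S(V)}f .$$
Thus $\mathcal N_+\ge k$ exactly when $m(V)>d(V)$ for some $V$ of dimension $k$. We write $m_k^*=\max_{\dim V=k}m(V)$.

The variance $\sigma_k^2$ of $m(V)$ satisfies
$$\sigma_k^2=\frac{(p-1)!!}{k(k+2)\cdots(k+p-2)}\asymp k^{-r},\qquad \sigma_k\sqrt N=\Big(\frac{k_*}k\Big)^{p/4}\big(1+O(1/k)\big).\tag{2}$$
For $x\in S(V)$, the covariance of $f(x)$ and $m(V)$ is also $\sigma_k^2$. Hence $m(V)$ and $d(V)$ are independent for fixed $V$.

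Averaging $\langle x,x'\rangle^p$ first over $x\in S(V)$ gives $\langle\tau_V,\tau_{V'}\rangle=\sigma_k^2\,\mathbb E(\sum_aq_a^2\omega_a^2)^r$, with $\omega$ uniform on $S^{k-1}$. The sum lies in $[0,1]$ and has mean $s$. Its variance is $2\sum_a(q_a^2-s)^2/(k(k+2))\le2(1-s)/k$. The Cauchy–Schwarz inequality, Jensen's inequality and Taylor's formula therefore give
$$\Big(\frac{\operatorname{Tr}Q}k\Big)^p\le s^r\le\frac{\langle\tau_V,\tau_{V'}\rangle}{\sigma_k^2}\le s^r+\frac{r^2}k(1-s^r).\tag{3}$$

### B. The maximum on a sphere

Let $M_n$ be the maximum on $S^{n-1}$ of the Gaussian form of degree $p$ in $n$ variables. Let $e^{\ell_n(u)}$ be the expected number of its local maxima with value above $u\sqrt n$, so that
$$\mathbb P(M_n>u\sqrt n)\le e^{\ell_n(u)}.$$
Put $E_\infty=2\sqrt{(p-1)/p}$, which is less than $E_0$. We use three results of [4].

1. By Theorem 2.1 there, $e^{\ell_n(u)}$ is a factor independent of $u$ times
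$$\mathbb E\Big[e^{-n(p-2)\lambda^2/(2p)}\,\mathbf 1\big\{\lambda>u\sqrt{p/(2p-2)}\big\}\Big],$$
where $\lambda$ is the largest eigenvalue of a GOE matrix with off-diagonal variance $1/(2n)$.
2. By Theorem 2.5, $\ell_n(u)/n\to-\Psi(u)$ for $u\ge E_\infty$. The limit is written $\Theta_{0,p}(-u)$ in [4]. The two expressions agree on substituting $u=(z+p)/\sqrt{p(1+z)}$, which is the stationarity condition in (1).
3. By Theorem 2.17(a), $e^{\ell_n(E_0)}\le Cn^{-1/2}$.

The density of the ordered GOE eigenvalues is log-concave. By Prékopa's theorem that marginals of log-concave functions are log-concave, the first fact shows that $\ell_n$ is concave. Consequently $\ell_n'/n\to-\Psi'$ locally uniformly on $(E_\infty,\infty)$. The tangent at $E_0$ gives, for all real $u$,
$$\mathbb P(M_n>u\sqrt n)\le Cn^{-1/2}e^{-\theta_nn(u-E_0)},\qquad\theta_n\to\theta:=\Psi'(E_0)>0.\tag{4}$$
Integrating $\ell_n'$ gives
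$$\ell_n(u)\le-(1-o(1))\,n\Psi(u)\quad\text{uniformly for bounded }u\ge E_0.\tag{5}$$

### C. A weight for approximate critical points

We follow the second moment strategy of [5], but give a Gaussian weight to approximate critical points instead of counting exact ones. No Hessian determinant then appears.

In this subsection the ambient dimension is $n\ge2k+2$. For $U\in\mathbb R^{n\times k}$ let
$$X(U)=k^{-r/2}\langle G,(UU^T)^{\otimes r}\rangle,\qquad Y(U)=\sqrt{k/p}\ \nabla X(U),$$
with the gradient taken in $\mathbb R^{n\times k}$. The covariance of $X$ is $(\|U^TU'\|^2/k)^r$, and $X=f$ when $k=1$. Differentiating this covariance at two frames, and writing $Y=Y(U)$, $Y'=Y(U')$, we get
$$\begin{aligned}\mathbb E\langle Y,A\rangle\langle Y',A'\rangle={}&s^{r-1}\big[\operatorname{Tr}(A^TA'Q^T)+\operatorname{Tr}(A^TU'A'^TU)\big]\\&+\frac{p-2}k\,s^{r-2}\operatorname{Tr}(A^TU'Q^T)\operatorname{Tr}(A'^TUQ).\end{aligned}\tag{6}$$
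In particular, the covariance operator $\mathsf C$ of $Y$ satisfies $\mathsf C\le p$ and $\mathsf CU=pU$. Euler's identity gives $\langle Y,U\rangle=\sqrt{kp}\,X(U)$.

Fix $u>0$, and put $\delta=1/n$ and $y=u(p+\delta)\sqrt{n/p}$. For a frame $U$ define
$$w(U)\propto\exp\big(-\|Y(U)-yU\|^2/2\delta\big),\qquad\mathbb E\,w(U)=1 .$$
This weight depends only on the range of $U$. Tilting the law of $G$ by $w(U)$ amounts to conditioning on $Y+\sqrt\delta\,\xi=yU$, where $\xi$ is an independent standard Gaussian matrix. The tilted law is therefore Gaussian, with covariance at most the identity. Under it,
$$X(U)\ \text{has mean }u\sqrt{nk}\text{ and variance }\delta/(p+\delta).\tag{7}$$
When $k=1$ and $U=x$, the tilted mean of $G$ is $u\sqrt n\,x^{\otimes p}$.

Let $R=\mathbb E\,w(U)w(U')$. To bound it, we introduce for $t,q\in[0,1)$
$$g=\frac{t(1-t)q^2}{1-t+pt(1-q^2)},\qquad z=\frac{(1-t^2)q^2}{1-q^2}.$$

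**Lemma 1.** *Suppose all $q_a<1$. Let $g_a,z_a$ be the values of $g,z$ at $t=s^{r-1}/(1+\delta)$ and $q=q_a$. With $n'=n-2k-1$,*
$$R\prod_a(1-q_a^2)^{n'/2}\le(Cn)^{2k^2}\exp\sum_a\Big[(n+1)u^2\frac{g_a}{1+g_a}-\frac{n'}2\log(1+z_a)\Big].$$

*Proof.* Take principal frames. Let $\Sigma$ be the covariance of $(Y+\sqrt\delta\xi,\ Y'+\sqrt\delta\xi')$, with independent noises. Then $R$ is the density of this pair at $\mathbf y=(yU,yU')$, divided by the two marginal densities. Let $\mathsf K$ be the cross-covariance (6), and put $\mathsf T=(\mathsf C+\delta)^{-1/2}\mathsf K(\mathsf C'+\delta)^{-1/2}$. We obtain
$$R=\det(I-\mathsf T^T\mathsf T)^{-1/2}\exp\Big(\frac{ky^2}{p+\delta}-\frac12\langle\mathbf y,\Sigma^{-1}\mathbf y\rangle\Big).\tag{8}$$

*The determinant.* By (6), the matrices whose columns are orthogonal to $V+V'$ form a block of $\mathsf T$. Its singular values are $tq_a$, each with multiplicity $n-2k$. The other $2k^2$ singular values are at most $p/(p+\delta)$, by Cauchy–Schwarz and $\mathsf C,\mathsf C'\le p$. Since $1+z_a=(1-t^2q_a^2)/(1-q_a^2)$ and $1-t^2\ge1/(n+1)$,
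$$\det(I-\mathsf T^T\mathsf T)^{-1/2}\prod_a(1-q_a^2)^{n'/2}\le(Cn)^{2k^2}\prod_a(1+z_a)^{-n'/2}.$$

*The exponential.* For every $\mathbf A=(A,A')$,
$$-\tfrac12\langle\mathbf y,\Sigma^{-1}\mathbf y\rangle\le-\langle\mathbf y,\mathbf A\rangle+\tfrac12\langle\mathbf A,\Sigma\mathbf A\rangle .$$
The columns $e_a,e_a'$ of $U,U'$ span mutually orthogonal planes. In the $a$th plane choose unit vectors $b_a\perp e_a$ and $b_a'\perp e_a'$ with $\langle b_a,e_a'\rangle=\langle b_a',e_a\rangle=\sqrt{1-q_a^2}$. Give $A$ the columns $\mu_ae_a+\nu_ab_a$, and $A'$ the columns $\mu_ae_a'+\nu_ab_a'$. Put $\zeta_a=\mu_aq_a+\nu_a\sqrt{1-q_a^2}$. Then $\langle\mathbf y,\mathbf A\rangle=2y\sum_a\mu_a$, and (6) gives
$$\begin{aligned}\tfrac12\langle\mathbf A,\Sigma\mathbf A\rangle={}&\sum_a\big[(2+\delta)\mu_a^2+(1+\delta)\nu_a^2+s^{r-1}(2\zeta_a^2-\nu_a^2)\big]\\&+\frac{p-2}k\Big[\Big(\sum_a\mu_a\Big)^2+s^{r-2}\Big(\sum_aq_a\zeta_a\Big)^2\Big]\\ \le{}&\sum_a\Big[(p+\delta)\mu_a^2+(1+\delta)\big((1-t)\nu_a^2+pt\zeta_a^2\big)\Big].\end{aligned}$$
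The last step is Cauchy–Schwarz, applied to each of the two squared sums.

The minimum of the $a$th term over $\nu_a$ is $(p+\delta)(1+\gamma g_a)\mu_a^2$, where $\gamma=p(1+\delta)/(p+\delta)\ge1$. Optimizing next over $\mu_a$, we bound the exponent in (8) by
$$\frac{y^2}{p+\delta}\sum_a\frac{\gamma g_a}{1+\gamma g_a}\le(n+1)u^2\sum_a\frac{g_a}{1+g_a}.\qquad\blacksquare$$

The next inequality plays the role of Lemma 7 of [5]. It holds for all $t$ and $q$ separately, so it can be applied to one singular value at a time. Write $\Psi_+=\max(\Psi,0)$.

**Lemma 2.** *For all $t,q\in[0,1)$ and $u>0$,*
$$u^2\frac g{1+g}-\frac12\log(1+z)\le\Psi_+(u).$$
*In particular, $2E_0^2\,g/(1+g)\le\log(1+z)$.*

*Proof.* We may assume $t,q>0$. Eliminating $q$ gives
$$1+\frac1g=\frac1z\Big[z+p+\frac{1+z}t+(p-1)t\Big].$$
If $z\ge p-2$, the bracket decreases on $0<t\le1$. Hence $2g/(1+g)\le z/(z+p)$, and the claim follows from (1).

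If $z<p-2$, put $v=\sqrt{1+z}$ and $v_0=\sqrt{p-1}$. The bracket is at least $(v+v_0)^2$, so $g/(1+g)\le(v^2-1)/(v+v_0)^2$. The function $(v+v_0)^2\log v/(v^2-1)$ decreases on $(1,v_0]$, because its logarithmic derivative is
$$\frac2{v+v_0}+\frac1{v\log v}-\frac{2v}{v^2-1}\le\frac1v\Big(\frac1{\log v}-\coth\log v\Big)\le0 .$$
The left side of the claim is therefore at most
$$\frac{\log v}{\log v_0}\cdot\frac12\Big[\frac{u^2(p-2)}{2p-2}-\log(p-1)\Big]\le\Psi_+(u).\qquad\blacksquare$$

## III. Lower bounds

### A. The largest mean

**Lemma 3.** *Fix $K\ge 2$, let $k_*/2\le k\le Kk_*$, and put $\varepsilon=1/k+(k\log N)/N$. Uniformly for $u$ in compact subsets of $(0,\infty)$,*
$$\mathbb P\big(m_k^*>u\sigma_k\sqrt{Nk}\big)\ge\exp\big(-Nk(\Psi_+(u)+C\varepsilon)\big).\tag{9}$$
*Moreover, $m_k^*>(E_0-C\varepsilon)\sigma_k\sqrt{Nk}$ with probability tending to one.*

Note that $\varepsilon=O((\log k)/k)$ for $p=4$, and $\varepsilon=O(1/k)$ for $p\ge6$.

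*Proof.* Apply Section II.C with $n=N$. For independent uniform frames, $Q$ has density proportional to $\det(I-Q^TQ)^{n'/2}$ on the $k\times k$ contractions [12, Chapter 7]. That set has volume at most $2^{k^2}$. Integrating over the cube $|Q_{ij}|\le1/N$ shows that the normalizing factor is at most $N^{k^2}$. Lemmas 1 and 2 give
$$\iint R\,dU\,dU'\le\exp\Big(Ck^2\log N+Nk\,\Psi_+\big(u\sqrt{(N+1)/n'}\big)\Big).$$
By (7), the variable $\int w(U)\mathbf 1\{X(U)>u\sqrt{Nk}\}\,dU$ has mean $1/2$. Its second moment is at most $\iint R$. Since $\Psi$ is locally Lipschitz, Cauchy–Schwarz yields
$$\mathbb P\big(\max_UX(U)>u\sqrt{Nk}\big)\ge\exp\big(-Nk\Psi_+(u)-Ck^2\log N\big).$$

Put $\eta=r^2/k$, and let $\xi_0$ be an independent standard Gaussian variable. The fields $m/\sigma_k$ and $\sqrt{1-\eta}\,X+\sqrt\eta\,\xi_0$ have unit variance. By (3), the first has the smaller covariance. Slepian's inequality and $\mathbb P(\xi_0\ge0)=1/2$ now prove (9).

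The lower bound in (3) similarly compares $m/\sigma_k$ with a Gaussian form in $Nk$ variables, evaluated at $U/\sqrt k$. It gives
$$\mathbb P\big(m_k^*>u\sigma_k\sqrt{Nk}\big)\le\mathbb P\big(M_{Nk}>u\sqrt{Nk}\big).\tag{10}$$

To pass from the upper tail to the typical value we use Ehrhard's inequality [13], an idea from [14]. It says that the standard normal quantile of $\mathbb P(F(G)\le a)$ is concave in $a$ whenever $F$ is convex. Let $\chi(u)$ be this quantile for $F=m_k^*$ and $a=u\sigma_k\sqrt{Nk}$.

By (9), $\chi(E_0)\le C_1\sqrt{Nk\varepsilon}$. By (10) and (4), $\chi(E_0+C_2\varepsilon)\ge2C_1\sqrt{Nk\varepsilon}$ if $C_2$ is large enough. Concavity gives
$$\chi(E_0-2C_2\varepsilon)\le3\chi(E_0)-2\chi(E_0+C_2\varepsilon)\le-C_1\sqrt{Nk\varepsilon}\to-\infty.\qquad\blacksquare$$

### B. The depth of a selected subspace

A subspace chosen for its large mean depends on $G$, so its depth need not have the unconditioned law. The following lemma shows that the selection does no harm.

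**Lemma 4.** *There is $c_0>0$ such that, as $k\to\infty$, uniformly in $N\ge k$ and in $a\ge E_0\sqrt k-c_0(\log k)/\sqrt k$,*
$$\mathbb P(\mathcal N_+\ge k)\ge(1-o(1))\,\mathbb P(m_k^*>a).$$

*Proof.* We use Hargé's inequality [15]: if a probability measure $\nu$ has a log-concave density with respect to the standard Gaussian measure, then $\mathbb E_\nu F(G-\mathbb E_\nu G)\le\mathbb EF(G)$ for every convex $F$.

Given $G$, draw a subspace $V$ of dimension $k$ with density $e^{\beta m(V)}/Z(G)$. Condition the pair $(G,V)$ on $m(V)>a$. Fix a subspace $V_0$ of dimension $k$. By rotation invariance, $d(V)$ has the law of $d(V_0)$ under the measure $\nu$ whose Gaussian density is proportional to
$$\mathbf 1\{m(V_0)>a\}\,e^{\beta m(V_0)}/Z(G).$$
This density is log-concave, because $m(V_0)$ is linear in $G$ and $\log Z$ is convex. It is also invariant under the orthogonal group of $V_0$. Hence the form with coefficients $\mathbb E_\nu G$ is constant on $S(V_0)$, and subtracting it leaves $d(V_0)$ unchanged. The depth is convex in $G$, so for every $b$,
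$$\mathbb E_\nu(d(V_0)-b)_+\le\mathbb E(d(V_0)-b)_+\le\mathbb E(M_k-b)_+ .$$
The second step is Jensen's inequality: $d(V_0)-m(V_0)$ has the law of $M_k$, and $m(V_0)$ is centered and independent of $d(V_0)$.

Take $b=E_0\sqrt k-(\log k)/(4\theta\sqrt k)$. Integrating (4) gives $\mathbb E(M_k-b)_+\le k^{-3/4+o(1)}$. By Markov's inequality, $d(V)\le b+k^{-1/2}$ with conditional probability $1-o(1)$, uniformly in $N$, $a$ and $\beta$. With $c_0=1/(5\theta)$, this event implies $d(V)<a<m(V)$.

Thus $\mathbb P(\mathcal N_+\ge k)\ge(1-o(1))\,\mathbb P(m(V)>a)$. Let $\beta\to\infty$. $\blacksquare$

### C. Proof of the lower bounds in Theorems 1 and 2

Let $k=k_*+j$ be an integer, with $j=O(\log N)$. By (2) and Lemma 3, with probability tending to one,
$$m_k^*>E_0\sqrt k\,\Big(1-\frac{pj}{4k}-C\varepsilon\Big).$$
If $p\ge6$, this level exceeds the threshold of Lemma 4 for $j=c\log N+O(1)$ with $c$ small. If $p=4$, it does so for $j=-C'\log N+O(1)$ with $C'$ large. This proves the lower bounds in Theorem 1.

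For Theorem 2, take $a=E_0\sqrt k$ in Lemma 4. By (2), $a=u_k(1+O(1/k))\,\sigma_k\sqrt{Nk}$. Passing to subsequences, we may assume that $u_k$ is bounded or tends to infinity.

In the first case, the hypothesis on $k$ gives $\Psi(u_k)\gg(\log k)/k$, and we apply (9). In the second, a single subspace suffices, since $\mathbb P(m(V_0)>a)=\exp(-(1+o(1))Nk\,u_k^2/2)$. In both cases
$$\mathbb P(\mathcal N_+\ge k)\ge\exp\big(-(1+o(1))Nk\,\Psi(u_k)\big).$$

## IV. Upper bounds

We must now exclude subspaces of unusually small depth. For $p=4$, a union bound on the depth alone is too coarse. We first isolate the dominant fluctuation of the depth, which is quadratic in $G$, and then maximize it together with the mean.

### A. The lower tail of the depth

Consider the Gaussian form in $n$ variables, and write $d=d(\mathbb R^n)$ and $\tau=\tau_{\mathbb R^n}$. Let $\Pi$ be the orthogonal projection onto the symmetric traceless tensors. Its rank is $D_n=(1+O(1/n))\,n^p/p!$. For $h$ in its range, Wick's formula gives
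$$\langle h,\tau\rangle=0,\qquad\int\langle h,x^{\otimes p}\rangle\,x^{\otimes p}\,dx=\kappa_nh,\qquad\kappa_n=\frac{p!}{n(n+2)\cdots(n+2p-2)}.\tag{11}$$
Taking the trace shows that $\|\Pi x^{\otimes p}\|^2=\kappa_nD_n=1-O(1/n)$ for unit vectors $x$.

**Lemma 5.** *There are numbers $0<\alpha_n\le Cn^{1/2-p}$ with the following property. For each fixed $K\ge1$, with probability at least $1-\exp(-\frac K2n^{r+1}\log n)$,*
$$d\ge E_0\sqrt n+\frac{\alpha_n}2\big(\|\Pi G\|^2-D_n\big)-C_K\frac{\log n}{\sqrt n}.$$

*Proof.* Since $G$ and $-G$ have the same law, we may replace $d$ by $\max_x\langle G,x^{\otimes p}-\tau\rangle$. As in [7], the lower tail will be controlled by averaging over many nearly maximal points.

Use the weights of Section II.C with $k=1$ and $u=E_0(1-L(\log n)/n)$, where $L$ is a large constant. Write
$$w(x)=1+u\sqrt n\,f(x)+\rho(x).$$
Since $\mathbb E[w(x)G]=u\sqrt n\,x^{\otimes p}$, the remainder $\rho(x)$ is orthogonal to all affine functions of $G$. Thus, with $q=\langle x,x'\rangle$,
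$$\mathbb E\,\rho(x)\rho(x')=R_2(q):=R-1-u^2nq^p .$$

*Step 1: the remainder is small.* Let $\mathbb E_q$ average over independent uniform $x,x'$. We claim that
$$\mathbb E_q|R_2|\le Cn^{-r},\qquad\mathbb E_q\,q^p|R_2|\le Cn^{-p}.\tag{12}$$
The density of $q$ is at most $C\sqrt n\,(1-q^2)^{(n-3)/2}$.

For $k=1$, formula (6) gives $\mathsf C\ge I$ and $\mathsf K=q^{p-1}I+(p-1)q^{p-2}x'x^T$. Let $|q|\le q_0$, with $q_0$ a small constant. Then $\|\mathsf T\|_{\rm op}\le1/2$, and
$$\|\mathsf T\|^2\le C(nq^{2p-2}+q^{2p-4}),\qquad\langle x,\mathsf Tx'\rangle=\frac{pq^p}{p+\delta},\qquad\|\mathsf Tx'\|+\|\mathsf T^Tx\|\le C|q|^{p-1}.$$
Let $\mathbf T$ be the symmetric block matrix with zero diagonal blocks and off-diagonal blocks $\mathsf T,\mathsf T^T$. Normalizing the marginals turns $\Sigma$ into $I+\mathbf T$, and $\mathbf y$ into $y(p+\delta)^{-1/2}(x,x')$. Inserting $(I+\mathbf T)^{-1}=I-\mathbf T+\mathbf T(I+\mathbf T)^{-1}\mathbf T$ in (8) gives
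$$\log R=u^2nq^p+O(nq^{2p-2}+q^{2p-4}).$$
As $p\ge4$, it follows that
$$|R_2|\le C(nq^{p+2}+q^p+n^2q^{2p})\,e^{nq^2/8}$$
if $q_0$ is small enough. Integration gives the bounds (12) for the region $|q|\le q_0$.

For $|q|>q_0$, apply Lemmas 1 and 2. Here $t^2\le q^2$, so $z\ge q^2$, and
$$R\,(1-q^2)^{(n-3)/2}\le(Cn)^2\exp\big(-\tfrac12(L\log n-4)\log(1+q_0^2)\big).$$
For $L$ large, this region contributes at most $n^{-p}$ to $\mathbb E_qR$. Its contribution to $\mathbb E_q(1+u^2nq^p)$ is exponentially small. This proves (12).

*Step 2: a barycenter close to a multiple of $\Pi G$.* Put
$$\bar w(x)=\mathbb E[w(x)\mid\Pi G]\ge0,\qquad W=\int\bar w\,dx,\qquad b=\int\bar w(x)\,(x^{\otimes p}-\tau)\,dx,$$
and let $\alpha_n=u\sqrt n\,\kappa_n$. By (11), $W-1$ and $b-\alpha_n\Pi G$ are the conditional expectations of $\int\rho\,dx$ and $\int\rho(x)(x^{\otimes p}-\tau)\,dx$. Since $\langle x^{\otimes p}-\tau,x'^{\otimes p}-\tau\rangle=q^p-\sigma_n^2$, (12) gives
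$$\mathbb E(W-1)^2\le Cn^{-r}\le Cn^{-2},\qquad\mathbb E\|b-\alpha_n\Pi G\|^2\le Cn^{-p}.$$

Under the law tilted by $w(x)$, the variable $\langle G,(I-\Pi)x^{\otimes p}\rangle$ has mean and standard deviation $O(n^{-1/2})$. Together with (7), this gives
$$\mathbb E\big|\langle b,\Pi G\rangle-u\sqrt n\,W\big|\le\int\mathbb E\Big[w(x)\,\big|\langle\Pi G,x^{\otimes p}\rangle-u\sqrt n\big|\Big]dx\le Cn^{-1/2}.$$
Also, $b$ is independent of $(I-\Pi)G$, so $\mathbb E\langle b,(I-\Pi)G\rangle^2=\mathbb E\|(I-\Pi)b\|^2\le Cn^{-p}$. By Markov's inequality there is a set $\mathcal A$ of tensors, of probability at least $1/2$, on which
$$|W-1|\le\frac Cn,\quad\|b-\alpha_n\Pi G\|\le Cn^{-r},\quad\langle b,G\rangle\ge u\sqrt n-\frac C{\sqrt n},\quad\big|\|\Pi G\|^2-D_n\big|\le Cn^r .$$

*Step 3: isoperimetry.* Put $\Lambda^2=Kn^{r+1}\log n$. Outside a set of probability $e^{-\Lambda^2/2}$, a Gaussian tensor $G'$ lies within distance $\Lambda$ of some $G\in\mathcal A$. Take $b$ and $W$ from that $G$. Then
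$$\max_x\langle G',x^{\otimes p}-\tau\rangle\ge\langle b,G'\rangle/W,$$
and
$$\begin{aligned}\langle b,G'\rangle&\ge\langle b,G\rangle+\alpha_n\langle\Pi G,G'-G\rangle-Cn^{-r}\Lambda\\&\ge u\sqrt n+\frac{\alpha_n}2\big(\|\Pi G'\|^2-D_n\big)-C\big(n^{-1/2}+\alpha_nn^r+\alpha_n\Lambda^2+n^{-r}\Lambda\big).\end{aligned}$$
The second line uses $2\langle\Pi G,G'-G\rangle\ge\|\Pi G'\|^2-\|\Pi G\|^2-\Lambda^2$. Since $r\ge2$, the error is at most $C_K(\log n)/\sqrt n$.

Finally, $\alpha_n\big|\|\Pi G'\|^2-D_n\big|\le C\alpha_n(n^r\Lambda+\Lambda^2)=O(\sqrt n)$. Dividing the last lower bound by $W$ therefore changes it by $O(n^{-1/2})$. $\blacksquare$

### B. Maximizing the mean and the quadratic term together

**Lemma 6.** *Let $k_*\le k\le N$ and $n=Nk$. There is a constant $C$ such that, with $u=u_k(1-C(\log k)/k)$,*
$$\mathbb P(\mathcal N_+\ge k)\le e^{-k^{r+1}\log k}+\inf_{\lambda>0}\mathbb E\,e^{\lambda(M_n-u\sqrt n)}.$$

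*Proof.* Put $\alpha=\alpha_k$ and $\Lambda^2=Kk^{r+1}\log k$, with $K$ a large constant.

*Step 1: reduction to a net.* Choose an $N^{-p}$-net $(U_i)$ of the frames. Since $N\le Ck^r$, it can be taken of size at most $\exp(Ck^{r+1}\log k)$. Let $V_i$ be the range of $U_i$, and write $\tau_i=\tau_{V_i}$. Let $\Pi_i$ be the orthogonal projection onto the symmetric traceless tensors over $V_i$.

Outside an event of probability $e^{-cN^{2p-2}}$ we have $\|G\|\le N^{p-1}$. Replacing a frame by a nearest net point then changes $\min_{S(V)}f$ by at most $p/N$. Apply Lemma 5 to the restriction of $f$ to every $V_i$. For $K$ large, outside an event of probability $\frac12e^{-k^{r+1}\log k}$, the inequality $\mathcal N_+\ge k$ implies
$$\max_iZ_i\ge E_0\sqrt k-C\frac{\log k}{\sqrt k},\qquad Z_i:=\langle G,\tau_i\rangle-\frac\alpha2\big(\|\Pi_iG\|^2-D_k\big).\tag{13}$$

*Step 2: the quadratic term adds little variance.* Write $G=B_1$ for a standard Brownian motion $(B_t)$ in the space of tensors. Itô's formula gives
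$$Z_i=\int_0^1\langle v_i(t),dB_t\rangle,\qquad v_i(t)=\tau_i-\alpha\Pi_iB_t .$$
Consider two net subspaces $V_i,V_j$ with overlap $s$. Their principal frames satisfy $\|U-U'\|^2\le2k(1-s)$. Expanding $U^{\otimes p}-U'^{\otimes p}$ as a telescoping sum gives
$$\|\Pi_i-\Pi_j\|^2\le Ck^p(1-s),\qquad\|\Pi_i-\Pi_j\|_{\rm op}^2\le Ck(1-s).$$
Let $h$ be a symmetric traceless tensor over $V_i$, written in the frame $U$. Wick's formula gives
$$\langle h,\tau_j\rangle=\sigma_k^2\langle h,(QQ^T)^{\otimes r}\rangle=\sigma_k^2\langle h,(QQ^T-I)^{\otimes r}\rangle .$$
Hence $\Pi_i\tau_i=0$ and, since $r\ge2$,
$$\|\Pi_i\tau_j\|\le\sigma_k^2\,(k(1-s))^{r/2}\le C\sigma_k(1-s).$$

For a linear map $A$, Lévy's inequality and Gaussian concentration give
$$\mathbb P\Big(\sup_{t\le1}\|AB_t\|>\|A\|+\Lambda\|A\|_{\rm op}\Big)\le2e^{-\Lambda^2/2}.$$
Apply this to $\Pi_i$, to $\Pi_i-\Pi_j$, and to the scalar product with $(\Pi_i-\Pi_j)(\tau_i-\tau_j)=-\Pi_i\tau_j-\Pi_j\tau_i$. For $K$ large, all these bounds hold simultaneously outside an event of probability $\frac12e^{-k^{r+1}\log k}$. While they hold,
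$$\|v_i\|^2\le\sigma_k^2+C\alpha^2(k^p+\Lambda^2),$$
$$\|v_i-v_j\|^2\le\|\tau_i-\tau_j\|^2+C(1-s)\big[\alpha\Lambda\sigma_k+\alpha^2(k^p+k\Lambda^2)\big].$$
The square bracket is at most $C\sigma_k^2k^{1-r}\log k\le C\sigma_k^2(\log k)/k$.

Put $\tilde\sigma^2=\sigma_k^2(1+C(\log k)/k)$. Let $H_i$ be $\tilde\sigma$ times the value at $U_i/\sqrt k$ of an independent Gaussian form of degree $p$ in $Nk$ variables. By (3) and $1-s\le1-s^r$, the last two estimates imply
$$\|v_i\|^2\le\mathbb EH_i^2,\qquad\|v_i-v_j\|^2\le\mathbb E(H_i-H_j)^2.\tag{14}$$

*Step 3: comparison.* This step is a martingale version of Gaussian interpolation; related inequalities appear in [16]. Stop all the integrals when (14) first fails, and call the stopped vector $\tilde Z(t)$. For $\beta>\lambda>0$ let
$$F(x)=\Big(\sum_ie^{\beta x_i}\Big)^{\lambda/\beta},\qquad\pi_i=\frac{e^{\beta x_i}}{\sum_je^{\beta x_j}}.$$
For any symmetric matrix $\Gamma$,
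$$\sum_{i,j}\Gamma_{ij}\,\partial_{ij}F=F\Big[\lambda^2\sum_i\pi_i\Gamma_{ii}+\frac{\lambda(\beta-\lambda)}2\sum_{i,j}\pi_i\pi_j(\Gamma_{ii}+\Gamma_{jj}-2\Gamma_{ij})\Big].$$
By Itô's formula and (14), $\mathbb E_HF(\tilde Z(t)+\sqrt{1-t}\,H)$ has nonpositive drift. It is nonnegative, and hence a supermartingale. Letting $\beta\to\infty$ gives
$$\mathbb E\,e^{\lambda\max_i\tilde Z_i(1)}\le\mathbb E\,e^{\lambda\max_iH_i}\le\mathbb E\,e^{\lambda\tilde\sigma M_n}.$$
Outside the exceptional event of Step 2, $\tilde Z(1)=Z$. By (2), the level in (13) equals $\tilde\sigma\sqrt n\,u_k(1+O((\log k)/k))$. Markov's inequality finishes the proof. $\blacksquare$

### C. Proof of the upper bounds in Theorems 1 and 2

Let $u$ and $n$ be as in Lemma 6. Suppose first that $u_k$ is bounded and $u\ge E_0$.

By concavity of $\ell_n$, the variable $M_n/\sqrt n$ is stochastically dominated by $u+(\ell_n(u)+\mathcal E)/|\ell_n'(u)|$, where $\mathcal E$ is a standard exponential variable. Take $\lambda=(1-\eta)|\ell_n'(u)|/\sqrt n$ with $0<\eta<1$ fixed. Using (5),
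$$\mathbb E\,e^{\lambda(M_n-u\sqrt n)}\le\eta^{-1}e^{(1-\eta)\ell_n(u)}\le\eta^{-1}e^{-(1-\eta-o(1))Nk\Psi(u)}.\tag{15}$$

If $k=\lceil k_*+C'\log N\rceil$ with $C'$ large, then $u\ge E_0+(\log k)/k$, and (15) tends to zero. This completes the proof of Theorem 1.

Under the hypothesis of Theorem 2 with $u_k$ bounded, we have $u_k-E_0\gg(\log k)/k$, so $\Psi(u)\sim\Psi(u_k)$. Letting $\eta\to0$ in (15) gives the required exponent.

If instead $u_k\to\infty$, use Gaussian concentration and $\mathbb EM_n\le C\sqrt n$. They give $\mathbb Ee^{\lambda M_n}\le e^{C\lambda\sqrt n+\lambda^2/2}$. The infimum in Lemma 6 is then at most
$$e^{-n(u-C)^2/2}=e^{-(1+o(1))Nk\Psi(u_k)}.$$

In both cases $Nk\Psi(u_k)\le Ck^{r+1}$, so the first term of Lemma 6 is negligible. This completes the proof of Theorem 2. $\blacksquare$

The moderate deviation formula in the introduction follows by expanding $\Psi$ at $E_0$, where $E_0\Psi'(E_0)=E_0^2z_0/(z_0+p)=\log(1+z_0)$.

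## V. Conclusions

For a Gaussian form of fixed even degree $p\ge4$, the index lies within $O(\log N)$ of $((p-1)!!\,N)^{2/p}$ with probability tending to one. For $p\ge6$ it exceeds that value by an amount of exactly logarithmic order. Beyond the logarithmic window, its upper tail is given by the single function $\Psi$, up to the event that the form is positive definite.

These results mark a limit of the matrix theory of [1]. In degree two, a moderate excess $j$ costs an amount quadratic in $j$ up to a logarithm, and a macroscopic excess costs order $N^2$. In every higher even degree the corresponding costs are of order $Nj$ and $N^{p/2+1}$.

We have not determined the coefficient of the logarithmic correction, or its sign when $p=4$. The fluctuations inside the logarithmic window and the lower tail of the index also remain open.
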